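# Larger Kissing Numbers in Dimensions 26–34 from Midpoints of Leech Edges

Claude

*Autonomous unpublished manuscript*

**The best known kissing configurations just above dimension 24 come from lifting individual minimal vectors of the Leech lattice. Here we lift the midpoints of touching pairs instead. Each square of four minimal vectors is exchanged for eight points, and arithmetic over $\mathbb F_4$ shows that thousands of these exchanges can be made at once. This improves the *PackingStar* bounds and their later refinements in dimensions 26–31, giving for example $K(28)\ge 222312$ and $K(31)\ge 258318$. In dimension 32, the same midpoints join parts of two Leech lattices into a configuration of $388800$ points, against a previous record of $352320$. Dimensions 33 and 34 improve as a consequence. Every construction is explicit, and every proof can be checked by hand.**

## Introduction

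The kissing number $K(n)$ is the largest number of non-overlapping unit balls in $\mathbb R^n$ that touch one further unit ball. Its value is known only for $n=1,2,3,4,8,24$, and $K(24)=196560$ is attained by the Leech lattice [1].

In dimensions 25–31, Cohn, Jiao, Kumar and Torquato [2] replaced selected Leech vectors by two or three lifted copies. Kallal, Kan and Wang [3] enlarged the selected sets. Ma et al. [4] enlarged them again with *PackingStar* and improved their assembly. Takhanov and Yun [5] then added a few points by deformation. Yang et al. [6], building on configurations of Kravatskiy and Lindow, reached $K(25)\ge197580$ and $K(27)\ge201567$. In dimensions 32–34 the records come from the construction of Edel, Rains and Sloane [7], most recently with codes found by Lin [8].

This paper changes the object that is lifted. In the *PackingStar* configurations each auxiliary direction carries 496 Leech vectors. Here a direction carries up to 2048 midpoints, and each deleted vector is shared by two midpoints.

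### Lifting squares of a kissing configuration

Throughout, *norm* means squared length. A *kissing configuration* is a family of vectors of norm 4 with pairwise inner products at most 2. Such a family has no repeated members.

**Definition 1 (Square).** A *square* in a kissing configuration $X$ is a subset $\{x\pm s\pm t\}\subset X$, where $x,s,t$ are mutually orthogonal of norms $2,1,1$. Its *midpoints* are the four vectors $x\pm s$ and $x\pm t$, of norm 3.

Let $\mathcal L$ be a set of lines in $\mathbb R^k$ at mutual angles of at least $60^\circ$, each represented by a unit vector $r$.

**Proposition 1 (Square lifting).** *Take $N$ disjoint squares in $X\subset\mathbb R^n$. For each square choose two orthogonal lines of $\mathcal L$, one as the "tail" of $x\pm s$ and the other as the tail of $x\pm t$. Suppose that midpoints $w,\tilde w$ of different squares satisfy*

$$\langle w,\tilde w\rangle\le\begin{cases}1&\text{if their tails are equal,}\\ 3/2&\text{if their tails are distinct and not orthogonal.}\end{cases}\tag{1}$$

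*Then the following vectors form a kissing configuration of size $|X|+4N+2|\mathcal L|$ in $\mathbb R^{n+k}$:*

- *$(v,0)$, for $v\in X$ outside the squares;*
- *$(w,\pm r)$, for each midpoint $w$ with tail $r$;*
- *$(0,\pm2r)$, for $r\in\mathcal L$.*

*Proof.* A midpoint is the average of two points of its square. It therefore has inner product at most 2 with every point of $X$ outside that square, and with every midpoint of another square. Together with (1), this settles all pairs involving different squares or retained points.

Within one square, $(w,r)$ and $(w,-r)$ have inner product 2. Opposite midpoints have inner product 1 and equal tails. Adjacent midpoints have inner product 2 and orthogonal tails. Pairs involving $(0,\pm2r)$ are immediate. Each square loses four points and gains eight. ∎

Unit tails with poles $(0,\pm2r)$ appear in [5] and [6, Theorem 2.5]. Convexity along a chord is used in [6, Lemma 3.1], and sharing the cost of deletions is a theme of that paper. The contribution here is the use of squares, the large families satisfying (1), and the construction in dimension 32.

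## Results

**Theorem 1.** *For $26\le n\le34$, we have $K(n)\ge K_{\rm new}(n)$, with the values in Table 1.*

**Table 1. New lower bounds.** The last column is the best value I found in a paper. Online repositories may list intermediate improvements for $n=26$ and $n=28,\dots,31$.

| $n$ | Construction form | $K_{\rm new}(n)$ | *PackingStar* [4] | Previous |
|---|---|---|---|---|
| 26 | $196560+4096+192+4$ | **200852** | 198550 | 198552 [5] |
| 27 | $196560+12288+288+12$ | **209148** | 200044 | 201567 [6] |
| 28 | $196560+24576+1152+24$ | **222312** | 204520 | 204522 [5] |
| 29 | $196560+24576+6144+1248+40$ | **228568** | 209496 | 209497 [5] |
| 30 | $196560+36864+9216+1344+60$ | **244044** | 220440 | 220442 [5] |
| 31 | $196560+36864+23040+1728+126$ | **258318** | 238350 | 238354 [5] |
| 32 | $131280+130800+3840+122880$ | **388800** | – | 352320 [8] |
| 33 | $388800+2$ | **388802** | – | 370240 [8] |
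| 34 | $388800+4096+4$ | **392900** | – | 390980 [8] |

The proof is given in the Methods and the Supplementary Information.

### New bounds from lifted squares in dimensions 26–31

We write the Leech lattice in three $E_8$ blocks and use two families of squares. The first comes from an $\mathbb F_4$-structure on $E_8/2E_8$ and gains 4096 points for each pair of tails (Section A). The second comes from words of weight 4 in the hexacode and uses the tails left free in dimensions 29–31 (Section B). A small layer of cross polytopes completes the configuration (Section C). In dimensions 27 and 28, the excess over $196560$ is more than three times that obtained in [4].

### Two Leech lattices in dimension 32

In four $E_8$ blocks, we place one Leech lattice on blocks 1, 2, 3 and a twisted copy on blocks 1, 2, 4. About two thirds of each minimal shell is kept. We then add 122880 vectors whose projection to each of the two 24-dimensional spaces is a midpoint of two discarded vectors. Four trace equations over $\mathbb F_{16}$ define these vectors (Section D).

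## Discussion

Convexity makes every lifted midpoint compatible with every retained point, so only the midpoints need to be compared with one another. Their inner products are controlled by a bilinear form modulo 2, which is why no search is needed.

A square requires two orthogonal tails, so the method gives no improvement in dimension 25. No optimality is claimed in any dimension. The bounds rest on the proofs below, and the configurations have not been separately checked by computer.

## Methods

**The lattice $E_8$ modulo 2.** Let $E$ be $E_8$ scaled so that its 240 *roots* have norm 1. Inner products in $E$ lie in $\frac12\mathbb Z$. The space $V=E/2E$ carries the quadratic form $q(x)=\langle x,x\rangle \bmod 2$, with polar form $B(x,y)=2\langle x,y\rangle\bmod2$.

We use the following standard facts [1]. The form $q$ is nondegenerate of plus type. Each of the 120 classes with $q=1$ contains exactly two roots $\pm s$. Each of the 135 nonzero classes with $q=0$ contains exactly 16 vectors of norm 2, and these form a cross polytope. Parity and Cauchy–Schwarz give three consequences.

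- **(E1)** Roots in different classes have inner product $0$ if $B=0$, and $\pm\frac12$ if $B=1$.
- **(E2)** A root and a vector of norm 2 have inner product at most 1. So do two vectors of norm 2 in different classes with $B=0$.
- **(E3)** Let $p\ne0$ with $q(p)=0$, and let $s$ be a root with $B(s,p)=0$. Then the class $s+p$ contains a root $t\perp s$, and the four vectors $\pm s\pm t$ lie in the class $p$.

**Turyn coordinates.** Identify $V$ with $A\times A'$, where $A,A'$ are 4-dimensional over $\mathbb F_2$ and $q(a,b)=[a,b]$ is a nondegenerate pairing. Then
$$B\big((a,b),(\tilde a,\tilde b)\big)=[a,\tilde b]+[\tilde a,b].$$
Call $b$ the *frame* of the class $(a,b)$. Each nonzero frame has eight root classes, and their roots are mutually orthogonal by (E1).

The next lemma is the classical Turyn construction of the Leech lattice; see [9, 10]. The *profile* of a vector is the list of norms of its blocks.

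**Lemma 1.** *Let $\Lambda\subset E^3$ consist of the triples with classes $(a_1,b),(a_2,b),(a_3,b)$, where $a_1+a_2+a_3=0$. Its vectors of norm 4 form a kissing configuration of size 196560. Up to the order of the blocks, they are:*

- *profile $(4,0,0)$: twice a root (240 vectors);*
- *profile $(2,2,0)$: two vectors of norm 2 in the same class $(a,0)$ (3840 vectors);*
- *profile $(2,1,1)$: classes $(a_2+a_3,b),(a_2,b),(a_3,b)$, the last two being root classes (61440 vectors).*

*This holds even if the identification of $V$ with $A\times A'$ is chosen separately in each block.*

*Proof.* The norm is congruent to $[a_1+a_2+a_3,b]=0$ modulo 2. If one block vanishes, then $b=0$ and all blocks have even norm. If two blocks vanish, the third lies in $2E$. Hence the minimum norm is 4 and the list is complete. The counts are $240$, $15\cdot16^2$ and $15\cdot8^2\cdot4\cdot16$, each occurring three times. ∎

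**Root pairs.** A *root pair* is a vector $x\in E^2$ whose two blocks are roots with the same frame, say of classes $(a,b)$ and $(a',b)$. Its *label* is $(a+a',b)$. Every class with $q=0$ and nonzero frame labels 32 root pairs. The vectors of profile $(2,1,1)$ in $\Lambda$ are the vectors $(f,x)$ in which $x$ is a root pair and $f$ has norm 2 and lies in the label of $x$.

**Lemma 2.** *Distinct root pairs $x,\tilde x$ with labels $p,\tilde p$ satisfy $\langle x,\tilde x\rangle\le1$. The bound improves to $\frac12$ if $B(p,\tilde p)=1$, and to $0$ if $p=\tilde p$.*

*Proof.* If the frames differ, each block contributes at most $\frac12$. If they agree, each block contributes $0$ or $\pm1$, and they cannot both contribute 1. The second bound follows from $2\langle x,\tilde x\rangle\equiv B(p,\tilde p)\pmod 2$. If $p=\tilde p$, the two pairs either differ only in signs or are orthogonal in both blocks. ∎

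# Supplementary Information

## A. Squares from an $\mathbb F_4$-structure

In Sections A–C we take $A=A'=\mathbb F_4^2$ and $[a,b]=\operatorname{Tr}(a\cdot b)$, with the bilinear dot product. Here $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and the trace equals 1 exactly on $\omega$ and $\omega^2$.

Fix a set $\Delta\subset\mathbb F_4$ of $m$ *colors*. A *bundle* is a set of $m$ mutually orthogonal lines of $\mathcal L$, indexed by $\Delta$. Two bundles are *orthogonal* if their spans are. **Distinct bundles will never share a line.**

Let $p=(a,b)$, where $b=(\beta,y)$ has $\beta\neq0$ and $\kappa=a\cdot b$ lies in $\mathbb F_2$. For each $\beta$ there are 32 such classes, and all have $q(p)=0$. For $\delta\in\Delta$ and $\mu\in\{\omega,\omega^2\}$, put

$$a'=\Big(\frac{1+\delta y}{\beta},\ \delta\Big),\qquad s_\mu(p,\delta)=(\mu^2a+a',\ \mu b).$$

Since $a'\cdot b=1$, we have $q(s_\mu)=\operatorname{Tr}(\kappa+\mu)=1$. Also $s_\omega+s_{\omega^2}=p$, so $B(s_\mu,p)=0$. We use the same symbols for roots in these classes. By (E3), every root pair $x$ with label $p$ gives a square

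$$\{(\pm s_\omega\pm s_{\omega^2},\ x)\}\subset\Lambda.\tag{2}$$

For each value of $\beta$ that is used, reserve two orthogonal bundles, one for each $\mu$. Give the midpoints $(\pm s_\mu,x)$ the line of color $\delta$ in the bundle for $(\beta,\mu)$.

**Proposition 2.** *The squares (2) are disjoint and satisfy (1). There are $1024m$ of them for each $\beta$.*

*Proof.* The count is $32\cdot32\cdot m$, and squares with different $x$ are disjoint. Now fix $x$ and let $\delta\ne\tilde\delta$. The classes $s_\omega(p,\delta)$ and $s_\omega(p,\tilde\delta)$ are distinct and have the same frame, so $B$ vanishes on this pair. It still vanishes after adding $p$ to either class. By (E1), the first blocks of the two squares lie in orthogonal planes, so the squares are disjoint.

Let $(s,x)$ and $(\tilde s,\tilde x)$ be midpoints of different squares. Distinct tails with the same $\beta$ are orthogonal, so two cases remain.

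*Equal tails.* Here $\beta,\delta,\mu$ agree. If $p=\tilde p$, then $x\ne\tilde x$, and the inner product is at most $1+0$ by Lemma 2.

If $p\ne\tilde p$, then $s$ and $\tilde s$ lie in different classes, because $s_\mu(p,\delta)$ determines $b$ and then $a$. Since $a'\cdot\tilde b=1+\delta(y+\tilde y)=\tilde a'\cdot b$, we get
$$B(s,\tilde s)=B(p,\tilde p)+\operatorname{Tr}\big(\mu(a'\cdot\tilde b+\tilde a'\cdot b)\big)=B(p,\tilde p).$$
By (E1) and Lemma 2, the inner product is at most $0+1$ if this value is 0, and at most $\frac12+\frac12$ if it is 1.

*Different values of $\beta$.* If $s\ne\pm\tilde s$, the inner product is at most $\frac12+1$. Otherwise both roots lie in one class, say $(a_1,\mu b)=(a_1,\tilde\mu\tilde b)$. As $b\ne\tilde b$, we must have $\tilde\mu=\mu^2$ and $\tilde b=\mu^2b$. Computing $a_1\cdot\tilde b$ in two ways gives
$$\mu\tilde\kappa+1=\mu^2(\mu^2\kappa+1),$$
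so $\kappa+\tilde\kappa=1$. Therefore
$$B(p,\tilde p)=\operatorname{Tr}(\mu^2\kappa)+\operatorname{Tr}(\mu\tilde\kappa)=1,$$
and the inner product is at most $1+\frac12$. ∎

## B. Squares from the hexacode

### B.1 Words and cells

Section A does not use the frames $(0,\lambda)$. Their root classes are
$$\big((u,h/\lambda),(0,\lambda)\big),\qquad h\in\{\omega,\omega^2\},\quad \lambda\in\mathbb F_4^*,\quad u\in\mathbb F_4.$$
On two such classes, $B=\operatorname{Tr}(h\tilde\lambda/\lambda+\tilde h\lambda/\tilde\lambda)$. This equals 1 exactly when $h=\tilde h$ and $\lambda\ne\tilde\lambda$.

Define six *positions*. Position $2i-1$ is block $i$ with $h=\omega$, and position $2i$ is block $i$ with $h=\omega^2$. Write $e_j(\lambda,u)\in E^3$ for a root of the above class in position $j$. By (E1):

- roots in different positions are orthogonal;
- in one position, different $\lambda$ give inner product $\pm\frac12$;
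- in one position, equal $\lambda$ and different $u$ give inner product $0$.

A *word* is a vector $c\in\mathbb F_4^6$ of weight 4 such that, for some $\sigma\in\mathbb F_4$,
$$c_1+c_2=c_3+c_4=c_5+c_6=\sigma,\qquad c_1+c_3+c_5=\omega\sigma.\tag{3}$$
These are the usual equations of the hexacode [1, Chapter 11]. For every word $c$, the vectors
$$\sum_{j\in\operatorname{supp}c}\pm e_j(c_j,u_j),\qquad \sum_j u_j=0,\tag{4}$$
are minimal vectors of $\Lambda$. Indeed, all three blocks have frame $(0,\sigma)$. The remaining condition is $\sum h_j/c_j=0$, whose conjugate is
$$\omega^2(c_1+c_3+c_5)+\omega(c_2+c_4+c_6)=0.$$
This follows from (3).

Attach the four distinct elements $\theta_j\in\mathbb F_4$ to the four positions of $c$, and call $\sum\theta_ju_j$ the color of $u$. Each color contains 16 vectors $u$. Within one color, any two coordinates determine $u$.

A *cell* of $c$ is obtained by replacing one nonzero entry with 0. Choose two cells $c^+$ and $c^-$. In (4), fix $u$ and the signs in the two positions common to both cells, and let the other two signs vary. This gives a square, whose midpoints are the partial sums of (4) over $c^+$ and over $c^-$. The colors in $\Delta$ yield $64m$ squares for each word.

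A vector (4) determines $c$, $u$ and the signs, so all these squares are disjoint. They are also disjoint from the squares (2), which have different frames.

Assign to each chosen cell a bundle not used in Section A. A midpoint receives the line of its own color in the bundle of its cell.

**Proposition 3.** *Suppose that any two distinct chosen cells satisfy the following conditions.*

1. *If they have the same nonzero entries in at least two positions, then their bundles are orthogonal.*
2. *If they have the same bundle, then their supports meet in at most one position, or in exactly two positions with different entries in both.*

*Then these squares, together with those of Proposition 2, satisfy the hypotheses of Proposition 1.*

*Proof.* A cell belongs to only one word, because the hexacode has minimum distance 4. Condition 1 makes the two tails of each square orthogonal.

Two midpoints of the same cell and different colors have orthogonal tails. If they have the same color, they either share at most one coordinate of $u$ or differ only in signs. Their inner product is then at most 1.

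For midpoints of different cells, a common position contributes at most 1 when the entries agree, and at most $\frac12$ otherwise. Condition 2 therefore gives the first line of (1). The total can exceed $\frac32$ only if the cells agree in two positions, or if they have the same support and agree in exactly one position. Condition 1 covers the former. We exclude the latter by the standing requirement, met by every choice below, that **chosen cells with the same support are scalar multiples of one another**.

Finally, a midpoint from Section A has one root in each block, and none of these roots has frame $(0,\lambda)$. Each of the three roots of a cell thus contributes at most $\frac12$ to the inner product with it, and the tails are distinct. ∎

### B.2 Thirty compatible words

We use the ten words below and their scalar multiples. The digits `2` and `3` stand for $\omega$ and $\omega^2$.

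| Name | $c$ | $c^+$ | $c^-$ |
|---|---|---|---|
| $P_1$ | `111100` | `101100` | `011100` |
| $P_2$ | `101023` | `001023` | `101020` |
| $P_3$ | `100132` | `000132` | `100102` |
| $Q_1$ | `110011` | `100011` | `010011` |
| $Q_2$ | `102310` | `002310` | `100310` |
| $Q_3$ | `103201` | `003201` | `103001` |
| $R_1$ | `123030` | `023030` | `120030` |
| $R_2$ | `120303` | `120003` | `020303` |
| $S_1$ | `130220` | `030220` | `130200` |
| $S_2$ | `132002` | `132000` | `032002` |

The twenty cells have twenty different supports, so the standing requirement holds. Each pair of positions lies in four cells, with the following entries.

| Positions | Repeated entries | Remaining entries |
|---|---|---|
| 1,2 | `12`: $R_2^+,R_1^-$; `13`: $S_2^+,S_1^-$ | – |
| 1,3 | `11`: $P_1^+,P_2^-$ | `12`: $S_2^+$; `13`: $Q_3^-$ |
| 1,4 | `11`: $P_1^+,P_3^-$ | `12`: $S_1^-$; `13`: $Q_2^-$ |
| 1,5 | `11`: $Q_1^+,Q_2^-$ | `12`: $P_2^-$; `13`: $R_1^-$ |
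| 1,6 | `11`: $Q_1^+,Q_3^-$ | `12`: $P_3^-$; `13`: $R_2^+$ |
| 2,3 | `32`: $S_2^\pm$ | `11`: $P_1^-$; `23`: $R_1^+$ |
| 2,4 | `32`: $S_1^\pm$ | `11`: $P_1^-$; `23`: $R_2^-$ |
| 2,5 | `23`: $R_1^\pm$ | `11`: $Q_1^-$; `32`: $S_1^+$ |
| 2,6 | `23`: $R_2^\pm$ | `11`: $Q_1^-$; `32`: $S_2^-$ |
| 3,4 | `11`: $P_1^\pm$ | `23`: $Q_2^+$; `32`: $Q_3^+$ |
| 3,5 | `12`: $P_2^\pm$ | `21`: $Q_2^+$; `33`: $R_1^+$ |
| 3,6 | `31`: $Q_3^\pm$ | `13`: $P_2^+$; `22`: $S_2^-$ |
| 4,5 | `31`: $Q_2^\pm$ | `13`: $P_3^+$; `22`: $S_1^+$ |
| 4,6 | `12`: $P_3^\pm$ | `21`: $Q_3^+$; `33`: $R_2^-$ |
| 5,6 | `11`: $Q_1^\pm$ | `23`: $P_2^+$; `32`: $P_3^+$ |

For $J\in\{P,Q,R,S\}$, let $J^+$ and $J^-$ be the corresponding sets of cells. The table shows three things.

- **(a)** If two cells are proportional on two common positions, then they are equal there, and they lie in $J^+$ and $J^-$ for a single $J$.
- **(b)** If a cell of $J^+$ and a cell of $J^-$ have two common positions, then they are equal there.
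- **(c)** Each of the sets $P^+\cup R^-$, $Q^+\cup S^-$, $P^-$, $Q^-$, $R^+$ and $S^+$ satisfies condition 2. Two cells of one such set share a pair of positions only in rows 4,6 and 5,6 (first set), and in rows 3,4 and 3,6 (second set).

We assign bundles in two ways.

**Doubling a group.** Given $J$ and an orthogonal pair of bundles, put $\omega J^+\cup\omega^2J^-$ on one bundle and $\omega J^-\cup\omega^2J^+$ on the other. Condition 2 follows from (b) and (c). This places six words if $J=P$ or $Q$, and four words if $J=R$ or $S$.

**The unscaled words.** A *fork* is a triple of bundles $(H;H',D)$ with $H\perp H'$ and $H\perp D$. Put $(P^+\cup R^-;\,P^-,\,R^+)$ on one fork and $(Q^+\cup S^-;\,Q^-,\,S^+)$ on another. Condition 2 follows from (c). This places ten words.

By (a), two scaled cells that agree in two nonzero positions lie in $\lambda J^+$ and $\lambda J^-$ for a single $\lambda$ and a single $J$. Both assignments give such cells orthogonal bundles. Hence condition 1 holds for any combination of these assignments on separate bundles.

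## C. Kissing numbers in dimensions 26–31

Put $n=24+k$ and $m=\lfloor k/2\rfloor$.

### C.1 The tails

For $2\le k\le6$, let $\mathcal L$ consist of the lines through $(\varepsilon_i\pm \varepsilon_j)/\sqrt2$, where $\varepsilon_1,\dots,\varepsilon_k$ is an orthonormal basis. A matching of size $m$ in the complete graph on $k$ vertices gives an orthogonal pair of bundles, one for each sign. For $k=2,3,4,5,6$, the edges split into $1,3,3,5,5$ such matchings, respectively. Use up to three pairs for the three values of $\beta$. When $k=5$ or $6$, use the other two pairs to double $P$ and $Q$.

For $k=7$, let $\mathcal L$ consist of the 63 root lines of $E$ orthogonal to a fixed root $\rho$. These are the root lines of $E_7$. They correspond to the nonzero vectors of a 6-dimensional symplectic space over $\mathbb F_2$, and distinct lines are orthogonal exactly when the form vanishes [11; 4, Supplementary Information].

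Take this space to be $\mathbb F_8^2$ with the form $\operatorname{Tr}(x\tilde y+\tilde xy)$. Its nine one-dimensional $\mathbb F_8$-subspaces partition $\mathcal L$ into nine sets of seven orthogonal lines. Let $Z=\{\alpha,\alpha^2,\alpha^4\}$, where $\alpha^3=\alpha+1$, be the set of nonzero elements of trace 0. Put
$$H_1=Z\times\{0\},\quad D_1=Z\times\{1\},\qquad H_2=\{0\}\times Z,\quad D_2=\{1\}\times Z.$$
The form vanishes on each $H_i\cup D_i$. Let $H_i'$ consist of three further nonzero points on the coordinate axis containing $H_i$. Then $(H_i;H_i',D_i)$ is a fork for $i=1,2$.

The points of $D_1\cup D_2$ have the six distinct slopes in $Z^{-1}\cup Z$. Each of the seven subspaces other than the axes therefore retains at least six points, which give an orthogonal pair of bundles. Use three pairs for the values of $\beta$, four pairs to double $P,Q,R,S$, and the two forks for the unscaled words. All thirty words are now placed.

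### C.2 A layer of cross polytopes

The last layer is a product of cross polytopes, as in the laminated lattices [1] and the fiber tensor product of [4]. We choose sets $G_u\subset\mathbb R^k$ of vectors of norm 2, for $u\in\mathbb F_4^*$. We require inner products at most 0 within each set, at most 1 between different sets, and $|\langle g,r\rangle|\le1$ for all $r\in\mathcal L$.

For $k\le6$, take $G_1=\{\pm\sqrt2\,\varepsilon_i\}$. If $k\ge4$, let $G_\omega$ and $G_{\omega^2}$ consist of the vectors $(\pm\varepsilon_1\pm\varepsilon_2\pm\varepsilon_3\pm\varepsilon_4)/\sqrt2$ with an even and an odd number of minus signs, respectively. If $k<4$, leave these two sets empty.

For $k=7$, choose three nonzero classes $(a,0)$ that are $B$-orthogonal to $\rho$. By (E3), each contains 12 vectors of norm 2 orthogonal to $\rho$. These three sets have the required properties by (E2).

**Lemma 3.** *The lifted configuration remains a kissing configuration after adding all vectors $(f,g)$, where $g\in G_u$ and $f\in E^3$ is supported on one block, has norm 2, and has class $((u,0),0)$. This adds $48\sum_u|G_u|$ points.*

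*Proof.* Two new vectors with the same $u$ have inner product at most $2+0$. With different $u$, the bound is $1+1$. By (E2) and Lemma 1, $f$ has inner product at most 2 with every minimal vector of $\Lambda$. The inner product with a pole is at most $2|\langle g,r\rangle|\le2$.

It remains to show that $\langle f,w\rangle\le1$ for every midpoint $w$. If the relevant block of $w$ is zero or a root, this follows from (E2). Otherwise that block is a sum of two roots from Section B with different values of $h$. Its class is $B$-orthogonal to $((u,0),0)$. The two classes are different, since equality would force equal $\lambda$ and then equal $h$. So (E2) applies again. ∎

*Proof of Theorem 1 for $n\le31$.* Let $n_1$ be the number of values of $\beta$ used, and let $n_2$ be the number of words. Propositions 1–3 and Lemma 3 give
$$K(24+k)\ge196560+4096\,mn_1+256\,mn_2+48\sum_u|G_u|+2|\mathcal L|,$$
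with the following parameters.

| $k$ | $m$ | $n_1$ | $n_2$ | $\sum_u\lvert G_u\rvert$ | $2\lvert\mathcal L\rvert$ | Total |
|---|---|---|---|---|---|---|
| 2 | 1 | 1 | 0 | 4 | 4 | 200852 |
| 3 | 1 | 3 | 0 | 6 | 12 | 209148 |
| 4 | 2 | 3 | 0 | 24 | 24 | 222312 |
| 5 | 2 | 3 | 12 | 26 | 40 | 228568 |
| 6 | 3 | 3 | 12 | 28 | 60 | 244044 |
| 7 | 3 | 3 | 30 | 36 | 126 | 258318 |

These totals are the values in Table 1. ∎

## D. Kissing numbers in dimensions 32–34

Now take $A=A'=\mathbb F_{16}$ and $[a,b]=\operatorname{Tr}(ab)$, with the trace to $\mathbb F_2$. Let $\zeta^4=\zeta+1$ and $\eta=1/(\zeta^2+\zeta)$. We work in $E^4\subset\mathbb R^{32}$.

### D.1 The two lattices

Place $\Lambda$ on blocks 1, 2, 3. On blocks 1, 2, 4, place the lattice $\Lambda'$ of triples with classes
$$(a_1,c),\quad(a_2,\eta c),\quad(a_4,c),\qquad a_1+\eta a_2+a_4=0.$$
The substitution $(a,b)\mapsto(\eta a,b/\eta)$ in block 2 preserves $q$, so Lemma 1 applies to $\Lambda'$. Define three sets.

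- $X_1$ consists of the minimal vectors of $\Lambda$, except those of profiles $(2,1,1,0)$ and $(2,2,0,0)$. Its size is $131280$.
- $X_2$ consists of the minimal vectors of $\Lambda'$ with nonzero fourth block, except those of profile $(1,2,0,1)$. Its size is $196560-4320-61440=130800$.
- $X_3$ consists of the vectors $(0,0,f,f')$, where $f,f'$ have norm 2 and lie in the same class $(a,0)$. Its size is $3840$.

**Lemma 4.** *The union $X_1\cup X_2\cup X_3$ is a kissing configuration.*

*Proof.* Each set is a kissing configuration by Lemma 1. Suppose that two vectors from different sets have only one common nonzero block. At most one of them is twice a root there, so (E2) and Cauchy–Schwarz bound their inner product by 2.

Two common nonzero blocks occur only between $X_1$ and $X_2$, in blocks 1 and 2. In that case the vector of $X_1$ has a root in block 1, and the vector of $X_2$ has a root in block 2. Each block then contributes at most 1. ∎

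### D.2 The common midpoints

Let $X_4$ consist of all quadruples of roots $(s_1,s_2,s_3,s_4)$ with classes
$$(a_1,c),\quad(a_2,b),\quad(a_3,b),\quad(a_4,c),\qquad c/b\in\{\zeta,\zeta+1\},$$
that satisfy the following equations, where $u=a_2+a_3$ and $v=a_1+a_4$:

$$\operatorname{Tr}(a_1b)=\operatorname{Tr}(uc),\tag{5}$$
$$\operatorname{Tr}(a_2\eta c)=\operatorname{Tr}(vb/\eta),\tag{6}$$
$$\operatorname{Tr}(vb)=\operatorname{Tr}(u\zeta^2b),\tag{7}$$
$$\operatorname{Tr}(u\eta c)=\operatorname{Tr}(v\zeta^2c).\tag{8}$$

Since all four classes are root classes, we also have $\operatorname{Tr}(ub)=\operatorname{Tr}(vc)=0$.

**Proposition 4.** *The set $X_4$ is a kissing configuration of size $122880$.*

*Proof.* Put $\ell=c/b$. The sets
$$\{b,\ c,\ b/\eta,\ \zeta^2c\}=b\,\{1,\ \ell,\ \zeta^2+\zeta,\ \zeta^2\ell\},$$
$$\{b,\ c,\ \zeta^2b,\ \eta c\}=b\,\{1,\ \ell,\ \zeta^2,\ \eta\ell\}$$
are both bases of $\mathbb F_{16}$ over $\mathbb F_2$. Indeed, $\eta\zeta=\zeta^3+\zeta^2+\zeta$ and $\eta(\zeta+1)=\zeta^3+1$, so each list on the right has degrees $0,1,2,3$ in $\zeta$.

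Fix $b$ and $c$. By the first basis, $(a_2,a_3)$ determines exactly one $v$ satisfying (6)–(8) and $\operatorname{Tr}(vc)=0$. Then (5) and $\operatorname{Tr}(a_1c)=1$ leave four choices of $a_1$. There are 30 pairs $(b,c)$ and 16 choices of signs, so
$$|X_4|=30\cdot8^2\cdot4\cdot16=122880.$$
Likewise, by the second basis, $(a_1,a_4)$ determines $u$ through (5), (7), (8) and $\operatorname{Tr}(ub)=0$.

Both $(s_2,s_3)$ and $(s_1,s_4)$ are root pairs. If two vectors of $X_4$ differ in both pairs, Lemma 2 bounds their inner product by $1+1$. If they differ only in signs, the inner product is again at most 2. It remains to treat two vectors that agree in one pair and have different classes in the other. We show that the other pair then contributes 0.

*Suppose that $(s_2,s_3)$ is common.* If $c=\tilde c$, then $v=\tilde v$, so $a_1\ne\tilde a_1$ and $a_4\ne\tilde a_4$. Blocks 1 and 4 thus each contain two orthogonal roots of one frame.

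Otherwise $\tilde c=c+b$. Equations (5) and (7) give
$$B(s_1,\tilde s_1)=\operatorname{Tr}\big((a_1+\tilde a_1)b\big)=\operatorname{Tr}\big(u(c+\tilde c)\big)=\operatorname{Tr}(ub)=0,$$
$$B(s_4,\tilde s_4)=B(s_1,\tilde s_1)+\operatorname{Tr}\big((v+\tilde v)b\big)=0.$$
The frames differ, so (E1) gives orthogonality in both blocks.

*Suppose that $(s_1,s_4)$ is common.* If $b=\tilde b$, then $u=\tilde u$, and the same argument applies. Otherwise $b+\tilde b=c/\zeta+c/(\zeta+1)=\eta c$. Equations (6) and (8) give
$$B(s_2,\tilde s_2)=\operatorname{Tr}\big((a_2+\tilde a_2)\eta c\big)=\operatorname{Tr}\big(v(b+\tilde b)/\eta\big)=\operatorname{Tr}(vc)=0,$$
$$B(s_3,\tilde s_3)=B(s_2,\tilde s_2)+\operatorname{Tr}\big((u+\tilde u)\eta c\big)=0.$$
Again (E1) gives orthogonality. ∎

*Proof of Theorem 1 for $n\ge32$.* Let $(s_1,s_2,s_3,s_4)\in X_4$. Equation (5) says that $s_1$ is $B$-orthogonal to the label $(u,b)$ of $(s_2,s_3)$. By (E3), the projection $(s_1,s_2,s_3,0)$ is the average of two minimal vectors $(s_1\pm t,s_2,s_3,0)$ of $\Lambda$. Neither lies in $X_1$, so all inner products with $X_1$ are at most 2.

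Equation (6) says that $s_2$ is $B$-orthogonal to $(v/\eta,\eta c)$. Hence $(s_1,s_2,0,s_4)$ is the average of two minimal vectors of $\Lambda'$ of profile $(1,2,0,1)$. Neither lies in $X_2$, so all inner products with $X_2$ are at most 2. Inner products with $X_3$ are at most $1+1$ by (E2).

With Lemma 4 and Proposition 4, this shows that $X=X_1\cup X_2\cup X_3\cup X_4$ is a kissing configuration. Therefore
$$K(32)\ge131280+130800+3840+122880=388800.$$

Adding two poles gives $K(33)\ge388802$.

Finally, $X$ contains every vector of $\Lambda$ of profile $(1,1,2,0)$. All nondegenerate pairings of 4-dimensional binary spaces are isomorphic, so Proposition 2 applies to $\Lambda$ with blocks 1 and 3 exchanged. With $m=1$, one value of $\beta$ and two orthogonal lines in $\mathbb R^2$, it gives 1024 squares in $X$. Proposition 1 now yields
$$K(34)\ge388800+4096+4=392900.\qquad∎$$
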